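\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\PO}{\mathcal P_O}
\newcommand{\PT}{\mathcal P_T}
\newcommand{\PTp}{\mathcal P_{T^\bot}}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}

\begin{document}
\title{Leveraged Matrix Completion with Corruptions:\\ A Correction and a Proof Without Dual Certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of Huang, Liu, Du and Tao (arXiv:2011.05885) asserts that a convex program recovers an $n\times n$ matrix of rank $r$ from $\mathcal O(nr\log^2 n)$ entries drawn by leverage scores, a constant fraction of them corrupted. That statement is false, so it cannot be proved as printed. It fails for the all-ones matrix, and no other value of its regularization parameter repairs it. We prove corrected statements by a short argument. With a weighted $\ell_1$ penalty, the printed sampling condition suffices for every matrix of rank at most $\log^2 n$, and this range is optimal in order for weights computed from the scores and sampling probabilities. For general rank, one logarithm is replaced by a local alignment score, and the sampling thresholds then sum to $\mathcal O(nr\log n)$. We also give a sampling condition, sharp in order for incoherent matrices, under which the unmodified program succeeds. The proof uses no dual certificate and no Golfing Scheme. It consists of an independent copy of the sample, an elementary comparison of signs, and two tail bounds for one random matrix.
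\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{R}{obust} matrix completion asks for a low-rank matrix when most of its entries are missing and some of the others are wrong. Let $L\in\mathbb R^{n\times n}$ have rank $r$. The data are $\PO(L)+S$, where $\PO$ keeps the entries in a random set $O$ and the error $S$ is supported on an unknown subset $\Omega\subseteq O$. We study the program
\begin{equation}\label{equ:opt}
\begin{split}
\min_{L',S'}\quad&\|L'\|_*+\sum_{i,j}\lambda_{ij}|S'_{ij}|\\
\text{s.t.}\quad&\PO(L')+S'=\PO(L)+S,
\end{split}
\end{equation}
with positive weights $\lambda_{ij}$. The usual choice is a constant $\lambda_{ij}\equiv\lambda$.

Suppose that entry $(i,j)$ is observed with probability $p_{ij}$ and, if observed, is corrupted with probability $q$. Let $\mu_i,\nu_j$ be the leverage scores of $L$ (Definition~\ref{def:scores}). Huang, Liu, Du and Tao \cite[Theorem~1]{HLDT} state that $(L,S)$ is the unique solution of \eqref{equ:opt} with probability $1-\mathcal O(n^{-5})$ whenever $q$ is below a small constant and
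\begin{align}
p_{ij}&\ge\max\Big\{c\,\frac{(\mu_i+\nu_j)r\log^2n}{n},\ \frac1{n^5}\Big\},\label{equ:printed}\\
\lambda_{ij}&\equiv\lambda_0:=\frac1{24\sqrt{n\log n}},\label{equ:lambda0}
\end{align}
where $c$ is a large universal constant.

\emph{This statement is false.} Let $L$ be the all-ones matrix, so that $r=\mu_i=\nu_j=1$, and take $p_{ij}=2c\log^2n/n$. The true pair has objective value $n+\lambda_0\|S\|_1$. The feasible pair $(0,\PO(L)+S)$ has value at most $\lambda_0|O|+\lambda_0\|S\|_1$. By Markov's inequality, the true pair is optimal with probability at most
\begin{equation}\label{equ:ones}
\PP(\lambda_0|O|\ge n)\le\frac{c\log^{3/2}n}{12\sqrt n}\longrightarrow0 .
\end{equation}

Two questions remain: \emph{(1) how much of the statement can be kept?} and \emph{(2) how simply can that part be proved?} Our contributions are the following.
\begin{itemize}
\item We show that under \eqref{equ:printed} no constant weight works in general, even at rank one. For $r\gg\log^2n$, no weights computed from $\mu_i$, $\nu_j$ and $p_{ij}$ work either (Theorem~\ref{thm:false}).
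\item We prove the claimed conclusion, with the claimed probability and a constant corruption rate, under corrected hypotheses (Theorem~\ref{thm:main} and Corollary~\ref{cor:sharp}). The sample size improves to $\mathcal O(nr\log n)$, and the error values may be chosen after the sample is seen.
\item We give a proof of Theorem~\ref{thm:main} that works directly with the objective function. The only outside result it uses is Bernstein's inequality.
\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:results} states the results, Section~\ref{sec:proof} contains the whole proof of Theorem~\ref{thm:main}, and Section~\ref{sec:conclusion} concludes. The other counterexamples and the corollary are treated in the appendices.

\section{Related Work}\label{sec:related}

\textbf{Notations:} We write $A^*$ for the transpose and $\langle A,B\rangle=\operatorname{trace}(A^*B)$. The spectral, nuclear and entrywise $\ell_1$ norms are $\|A\|$, $\|A\|_*$ and $\|A\|_1$. The matrix $|A|$ has entries $|A_{ij}|$. Logarithms are natural, $n\ge2$ and $r\ge1$.

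\subsection{Theory}
Exact completion by nuclear norm minimization goes back to Cand\`es and Recht \cite{CR}. Gross \cite{Gross} and Recht \cite{Recht} obtained $\mathcal O(nr\log^2n)$ samples for incoherent matrices, and Chen et al.\ \cite{CBSW} reached the same order for all matrices by leveraged sampling. Hariri \cite{Hariri1} and Yan et al.\ \cite{Yan} recently removed one logarithm under standard incoherence, and Hariri \cite{Hariri2} did so for a product form of leveraged sampling. These results concern uncorrupted data.

Corruptions were treated by Cand\`es et al.\ \cite{CLMW}, Chen et al.\ \cite{CJSC} and Li \cite{Li}. Li's Theorem~1.3 is the closest predecessor of \cite{HLDT} and of our work. It assumes uniform sampling at rate $p$, uses $\lambda=1/\sqrt{pn\log n}$, and requires \emph{joint incoherence}, an entrywise bound on $UV^*$. Both the factor $1/\sqrt p$ and the joint condition are absent from \cite{HLDT}. Our correction restores local forms of them.

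Chen \cite{Chen} showed, assuming hardness of planted clique, that efficient low-rank plus sparse decomposition needs joint incoherence. We borrow the block-diagonal matrix of that paper for one counterexample. Zhang, Zhou and Liang \cite{ZZL} studied fully observed matrices with non-uniform corruption under local incoherence. Theorem~\ref{thm:main}(b) is a counterpart of their result. Table~\ref{tab:com} compares the sample sizes.

\begin{table}[t]
\centering
\renewcommand\arraystretch{1.25}
\caption{Sample sizes for exact recovery. The rows with uniform sampling assume bounded incoherence parameters.}
\label{tab:com}
\begin{tabular}{ccccc}
\hline\hline
Ref.&Errors&Sampling&Order&Certificate\\
\hline
\cite{Gross,Recht}&no&uniform&$nr\log^2n$&yes\\
\cite{Hariri1,Yan}&no&uniform&$nr\log n$&yes\\
\cite{CBSW}&no&leverage&$nr\log^2n$&yes\\
\cite{Li}&yes&uniform&$nr\log^2n$&yes\\
Thm.~\ref{thm:main}(a)&yes&rule \eqref{equ:pa}&$nr\log n$&no\\
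\hline
\end{tabular}
\end{table}

\subsection{Technique}
The simplest earlier proof known to us for exact recovery from few corrupted samples is Li's, which \cite{HLDT} follows. It passes to an auxiliary model with random error signs, uses a near-isometry on the tangent space, and proves an inexact duality lemma. It then builds a certificate by the Golfing Scheme \cite{Gross} from about $\log n$ batches, tracking the residual in several norms. None of these steps occurs below.

Our tools are classical elsewhere. The independent copy is the ghost sample of Vapnik and Chervonenkis \cite{VC}. Lemma~\ref{lem:sign} is a tail version, for the absolute value, of the contraction principle \cite[Theorem~4.12]{LT}. Symmetrizing, removing absolute values and then projecting is the method of Talagrand \cite{Tal} and of Cohen and Peng \cite[Section~8]{CP} for sampling subspaces of $\ell_1$. Gong, Lai and Ma \cite{GLM} control a sampled $\ell_1$ norm on the tangent space by chaining, in order to study local optimality in nonconvex robust PCA. What we add is to run the comparison over all directions at once. The growth of the nuclear norm absorbs the component normal to the tangent space, and global optimality follows directly.

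\section{Preliminary}\label{sec:prelim}

The matrix $L$ is fixed, with reduced singular value decomposition $U\Sigma V^*$. The weights are deterministic.

\smallskip\noindent\textbf{Model 1.} Independently for each $(i,j)$, the entry is
\begin{itemize}
\item unobserved, with probability $1-p_{ij}$;
\item in $O\setminus\Omega$ (clean), with probability $(1-q)p_{ij}$;
\item in $\Omega$ (corrupted), with probability $qp_{ij}$.
\end{itemize}
This is the law of $(O,\Omega)$ in both models of \cite{HLDT}. There the signs of $S$ on $\Omega$ are fixed in advance. Our recovery results allow any $S$ supported on $\Omega$, and our counterexamples hold for every sign pattern.

Put $P=UU^*$, $Q=VV^*$, $E=UV^*$, $a_i=P_{ii}$ and $b_j=Q_{jj}$. Then $a_i\in[0,1]$, $\sum_ia_i=r$, and
\begin{equation}\label{equ:basic}
\sum_kP_{ik}^2=\sum_jE_{ij}^2=a_i,\quad P_{ik}^2\le a_ia_k,\quad E_{ij}^2\le a_ib_j .
\end{equation}
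The same relations hold for $Q$, $b_j$ and the columns of $E$.

\begin{definition}\label{def:scores}
The \emph{leverage scores} of $L$ are $\mu_i=na_i/r$ and $\nu_j=nb_j/r$. Its \emph{alignment scores} are
\[
\kappa_{ij}=\max\Big\{1,\ \frac{rE_{ij}^2}{a_ib_j}\Big\}\in[1,r],
\]
with $\kappa_{ij}=1$ if $a_ib_j=0$.
\end{definition}

The ratio $E_{ij}^2/(a_ib_j)$ is the squared cosine of the angle between row $i$ of $U$ and row $j$ of $V$. We also set
\[
\omega_{ij}=\max\{\min(\mu_i,\nu_j),\,n^{-5}\}.
\]

\section{Leveraged Matrix Completion with Corruptions}\label{sec:results}

\subsection{Limits of the Printed Statement}
Example \eqref{equ:ones} might suggest that only the value of $\lambda_0$ is wrong. The next theorem, proved in Appendix~\ref{app:false}, shows that more has to change.

\begin{theorem}\label{thm:false}
Fix $c>0$ and $q\in(0,1/2)$. In Model~1 let equality hold in \eqref{equ:printed}, and let $S$ have support $\Omega$. For each of the following matrices, the probability that $(L,S)$ solves \eqref{equ:opt} for some constant weight $\lambda>0$ tends to $0$ as $n\to\infty$.
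\begin{itemize}
\item[(i)] $L=uu^*$, where $u$ is the positive unit vector with $u_1=n^{-1/4}$ and $u_2=\dots=u_n$.
\item[(ii)] $L$ is block diagonal with $r$ all-ones blocks of size $n/r$, where $r\le\sqrt n$ and $r/\log^2n\to\infty$.
\end{itemize}
\end{theorem}

In (ii) all leverage scores equal $1$ and all $p_{ij}$ coincide. Hence every rule $\lambda_{ij}=f(\mu_i,\nu_j,p_{ij},n,r,q)$ gives a constant weight and fails.

\subsection{Main Results}

\begin{theorem}\label{thm:main}
In Model~1 let $q\le1/4$, and put $c_p=4\cdot10^4$. Assume one of the following.
\begin{itemize}
\item[(a)] For all $i,j$, we have $\lambda_{ij}=\lambda_0\sqrt{\omega_{ij}/p_{ij}}$ and
\begin{equation}\label{equ:pa}
p_{ij}\ge\max\Big\{c_p\frac{(\mu_i+\nu_j)r\,\kappa_{ij}\log n}{n},\ \frac1{n^5}\Big\}.
\end{equation}
\item[(b)] For all $i,j$, we have $\lambda_{ij}=\lambda_0$, $p_{ij}\ge n^{-5}$ and
\begin{equation}\label{equ:pb}
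p_{ij}^2\ge c_p\max\Big\{\frac{(\mu_i+\nu_j)r}{n},\ nE_{ij}^2\Big\}\log n .
\end{equation}
\end{itemize}
Then with probability at least $1-16n^{-5}$, for every $S$ supported on $\Omega$, the pair $(L,S)$ is the unique solution of \eqref{equ:opt}.
\end{theorem}

\emph{Proof sketch:} If recovery fails, some direction $H$ is penalized too little by the sample. A fresh sample has a fair chance of penalizing it properly. The difference $G$ of the two samples then makes $\langle G,|H|\rangle$ large. Since $G$ has symmetric entries, we may replace $|H|$ by $H$. Finally, the linear form $\langle G,H\rangle$ is bounded for all $H$ by the spectral norm of $G$ and the entries of its tangent projection.

A sharper bound on the spectral norm turns the product $\kappa_{ij}\log n$ into a sum (Appendix~\ref{app:sharp}).

\begin{corollary}\label{cor:sharp}
There is a universal constant $C_p$ such that the conclusion of Theorem~\ref{thm:main} holds if $q\le1/4$, $\lambda_{ij}=\frac1{24}\sqrt{\omega_{ij}/(np_{ij})}$ and
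\[
p_{ij}\ge\max\Big\{C_p\frac{(\mu_i+\nu_j)r(\kappa_{ij}+\log n)}{n},\ \frac1{n^5}\Big\}.
\]
In particular, with these weights the printed condition \eqref{equ:printed} with $c=2C_p$ suffices whenever $\max_{i,j}\kappa_{ij}\le\log^2n$, and so whenever $r\le\log^2n$.
\end{corollary}

By Theorem~\ref{thm:false}(i) the weights cannot be made constant. By Theorem~\ref{thm:false}(ii) the range $r\le\log^2n$ is optimal in order for weights of this kind.

\begin{remark}
The alignment scores cost only a constant factor in total. By \eqref{equ:basic},
\[
\sum_{i,j}\kappa_{ij}(a_i+b_j)\le2nr+r\!\!\sum_{a_ib_j>0}\!\!\Big(\frac{E_{ij}^2}{a_i}+\frac{E_{ij}^2}{b_j}\Big)\le4nr .
\]
So the thresholds in \eqref{equ:pa} sum to at most $4c_p\,nr\log n+1$ for every $L$. As with \eqref{equ:printed}, the hypothesis can be met only if no threshold exceeds $1$.
\end{remark}

\begin{remark}
Small alignment places no restriction on the row and column spaces. Replace $U$ by $U\Theta$, where $\Theta$ is a uniformly random $r\times r$ orthogonal matrix. Both spaces and all leverage scores are unchanged. The spherical cap bound $\PP(\cos^2>t)\le2e^{-rt/2}$ gives $\max\kappa_{ij}\le14\log n$ with probability at least $1-2n^{-5}$. For such matrices, of any rank, \eqref{equ:printed} with $c=14c_p$ implies \eqref{equ:pa}.
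\end{remark}

\begin{remark}\label{rem:b}
Part (b) concerns exactly the program of \cite{HLDT}. If $\mu_i$, $\nu_j$ and $n^2E_{ij}^2/r$ are bounded, it allows a uniform rate $p$ of order $\sqrt{r\log n/n}$. This order is necessary. For every $L$, the success probability of that program at uniform rate $p$ is at most $\frac p{24}\sqrt{n/(r\log n)}$ (Appendix~\ref{app:false}).
\end{remark}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Define the orthogonal projections $\PTp(H)=(I-P)H(I-Q)$ and $\PT(H)=H-\PTp(H)$. Put
\[
\ell=\log n,\qquad m_{ij}=\lambda_{ij}p_{ij},\qquad\|H\|_m=\sum_{i,j}m_{ij}|H_{ij}| .
\]
We record the sample in a matrix $Z$, with $Z_{ij}=\lambda_{ij}$ on $O\setminus\Omega$, $Z_{ij}=-\lambda_{ij}$ on $\Omega$, and $Z_{ij}=0$ elsewhere. Its entries are independent, with $\EE Z_{ij}=(1-2q)m_{ij}$ and $\EE Z_{ij}^2=\lambda_{ij}^2p_{ij}$.

The hypotheses enter through four inequalities, which we check by substitution in Section~\ref{sec:param}. There are $\sigma>0$, $x_i\in[a_i,1]$ and $y_j\in[b_j,1]$ such that, with $d_{ij}=a_iy_j+x_ib_j$,
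\begin{align}
&p_{ij}\ge\max\{c_p\ell(a_i+b_j),\ n^{-5}\},\label{equ:A}\\
&\lambda_{ij}^2p_{ij}\le\sigma^2\min(x_i,y_j),\label{equ:B}\\
&m_{ij}^2\ge\max\{64E_{ij}^2,\ \tfrac12c_p\ell\sigma^2d_{ij}\},\label{equ:C}\\
&\max\Big\{\sigma^2\sum_kx_k,\ \sigma^2\sum_ky_k,\ \lambda_{ij}\Big\}\le\frac1{60\ell}.\label{equ:D}
\end{align}

\subsection{Sufficient Condition for Optimality}

\begin{lemma}\label{lem:opt}
Suppose that
\begin{equation}\label{equ:suff}
\|\PTp(H)\|_*+\langle Z,|H|\rangle>\tfrac18\|H\|_m\quad\text{for all }H\ne0 .
\end{equation}
Then $(L,S)$ is the unique solution of \eqref{equ:opt} for every $S$ supported on $\Omega$.
\end{lemma}

\begin{IEEEproof}
Any other feasible pair is $(L+H,S-\PO(H))$ with $H\ne0$. Let $U_1\Sigma_1V_1^*$ be a reduced singular value decomposition of $\PTp(H)$. The matrix $E+U_1V_1^*$ has spectral norm $1$, and pairing it with $L+H$ gives
\[
\|L+H\|_*\ge\|L\|_*+\langle E,H\rangle+\|\PTp(H)\|_* .
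\]
By \eqref{equ:C}, $\langle E,H\rangle\ge-\frac18\|H\|_m$. The penalty rises by $\lambda_{ij}|H_{ij}|$ at a clean entry and falls by at most this amount at a corrupted one. Its total change is therefore at least $\langle Z,|H|\rangle$. By \eqref{equ:suff} the objective strictly increases.
\end{IEEEproof}

\subsection{Comparison with a Linear Form}

Let $Z'$ be an independent copy of $Z$, and set $G=Z'-Z$. The entries of $G$ are independent, symmetrically distributed and finitely valued. They satisfy
\begin{equation}\label{equ:G}
|G_{ij}|\le2\lambda_{ij},\qquad\EE G_{ij}^2\le2\lambda_{ij}^2p_{ij}.
\end{equation}

\begin{lemma}\label{lem:sign}
For every function $N:\mathbb R^{n\times n}\to\mathbb R$,
\begin{multline*}
\PP\big(\exists H\ne0:\langle G,|H|\rangle\ge N(H)\big)\\
\le\PP\big(\exists H\ne0:\langle G,H\rangle\ge N(H)\big).
\end{multline*}
\end{lemma}

\begin{IEEEproof}
Remove the absolute values one entry at a time. At entry $(i,j)$, condition on $g=|G_{ij}|$ and on all other entries of $G$. For some fixed function $f$, the inequality reads
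\[
f(H)\pm g|H_{ij}|\ge0\ \text{ before},\qquad f(H)\pm gH_{ij}\ge0\ \text{ after},
\]
and the two signs are equally likely. If $H$ satisfies the first with the minus sign, it satisfies the second with both signs. If $H$ satisfies the first with the plus sign, it satisfies the second with at least one sign. So the number of signs that admit a solution $H\neq0$ does not decrease.
\end{IEEEproof}

\begin{lemma}\label{lem:ghost}
The probability that \eqref{equ:suff} fails is at most
\[
4n^5\Big[\PP(\|G\|\ge1)+\sum_{i,j}\PP\big(|\PT(G)_{ij}|\ge\tfrac18m_{ij}\big)\Big].
\]
\end{lemma}

\begin{IEEEproof}
Let $N(H)=\|\PTp(H)\|_*+\frac18\|H\|_m$. Fix a value of $Z$ for which \eqref{equ:suff} fails, and fix a violating $H$ with $\|H\|_m=1$. The variable $W=\langle Z',|H|\rangle$ has mean $1-2q\ge\frac12$. Also $W\le n^5$, because $\lambda_{ij}\le n^5m_{ij}$. Hence
\[
\tfrac12\le\tfrac14+n^5\,\PP(W\ge\tfrac14).
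\]
When $W\ge\frac14$, we have
\[
\langle G,|H|\rangle\ge\tfrac14-\big(\tfrac18-\|\PTp(H)\|_*\big)=N(H).
\]
Averaging over $Z$ and applying Lemma~\ref{lem:sign}, we obtain
\[
\frac{\PP(\eqref{equ:suff}\text{ fails})}{4n^5}\le\PP\big(\exists H\ne0:\langle G,H\rangle\ge N(H)\big).
\]
If $\|G\|<1$ and $|\PT(G)_{ij}|<\frac18m_{ij}$ for all $i,j$, then the event on the right does not occur, since every $H\ne0$ satisfies
\[
\langle G,H\rangle=\langle G,\PTp(H)\rangle+\langle\PT(G),H\rangle<N(H).
\]
A union bound finishes the proof.
\end{IEEEproof}

\subsection{Two Tail Bounds}

\begin{lemma}[Bernstein's inequality {\cite[Theorem~1.6]{Tropp}}]\label{lem:bern}
Let $X_k$ be finitely many independent, centered $n_1\times n_2$ random matrices with $\|X_k\|\le B$. If $\|\sum_k\EE X_kX_k^*\|$ and $\|\sum_k\EE X_k^*X_k\|$ are at most $v$, then for $t>0$
\[
\PP\Big(\Big\|\sum_kX_k\Big\|\ge t\Big)\le(n_1+n_2)\exp\Big(\frac{-t^2/2}{v+Bt/3}\Big).
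\]
\end{lemma}

\begin{lemma}\label{lem:tails}
(i) Conditions \eqref{equ:B} and \eqref{equ:D} give $\PP(\|G\|\ge1)\le2n^{-10}$.

(ii) Conditions \eqref{equ:A}--\eqref{equ:C} give $\PP(|\PT(G)_{ij}|\ge\frac18m_{ij})\le2n^{-12}$ for all $i,j$.
\end{lemma}

\begin{IEEEproof}
(i) Write $G=\sum G_{ij}e_ie_j^*$. The two variance matrices are diagonal, and their entries are the row and column sums of $\EE G_{ij}^2$. By \eqref{equ:B}, \eqref{equ:D} and \eqref{equ:G} we may take $v=B=1/(30\ell)$. With $t=1$ the bound is $2ne^{-45\ell/4}\le2n^{-10}$.

(ii) Fix $i,j$ and let $R=I-Q$. Since $\PT(G)=PGR+GQ$,
\[
\PT(G)_{ij}=\sum_{k,h}F_{kh}G_{kh},\qquad F_{kh}=P_{ik}R_{hj}+I_{ik}Q_{hj}.
\]
By \eqref{equ:B},
\begin{equation}\label{equ:term}
\lambda_{kh}^2p_{kh}F_{kh}^2\le2\sigma^2\big(P_{ik}^2R_{hj}^2y_h+I_{ik}Q_{hj}^2x_i\big).
\end{equation}
Separating the term $h=j$ shows that $\sum_hR_{hj}^2y_h\le y_j+b_j\le2y_j$. Together with \eqref{equ:basic}, this shows that the right sides of \eqref{equ:term} sum to at most $4\sigma^2d_{ij}$, and that each is at most $4\sigma^2d_{ij}(a_k+b_h)$. Now \eqref{equ:G}, \eqref{equ:A} and \eqref{equ:C} give
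\begin{align*}
\sum_{k,h}\EE(F_{kh}G_{kh})^2&\le8\sigma^2d_{ij}\le\frac{16m_{ij}^2}{c_p\ell},\\
(F_{kh}G_{kh})^2&\le\frac{16\sigma^2d_{ij}}{c_p\ell}\le\Big(\frac{6m_{ij}}{c_p\ell}\Big)^2 .
\end{align*}
Apply the scalar case of Lemma~\ref{lem:bern} with $t=m_{ij}/8$. Then $v+Bt/3\le17m_{ij}^2/(c_p\ell)$, and the bound is $2e^{-c_p\ell/2176}\le2n^{-12}$.
\end{IEEEproof}

By Lemmas~\ref{lem:opt}, \ref{lem:ghost} and~\ref{lem:tails}, recovery fails with probability at most $4n^5(2n^{-10}+n^2\cdot2n^{-12})=16n^{-5}$.

\subsection{Validity of the Parameters}\label{sec:param}

It remains to check \eqref{equ:A}--\eqref{equ:D}. Condition \eqref{equ:A} holds in case (a) because $\kappa_{ij}\ge1$, and in case (b) because $p_{ij}\ge p_{ij}^2$. Averaging it over $i,j$ gives
\begin{equation}\label{equ:avg}
2c_p\ell r\le n .
\end{equation}

\emph{Case (a).} Take $x_i=\max(a_i,rn^{-6})$, $y_j=\max(b_j,rn^{-6})$ and $\sigma^2=1/(576r\ell)$. Then \eqref{equ:B} is an equality, so $m_{ij}^2=\sigma^2\min(x_i,y_j)p_{ij}$. By \eqref{equ:A} and \eqref{equ:avg}, $p_{ij}\ge c_p\ell\max(x_i,y_j)$. This bound and \eqref{equ:pa} give, respectively,
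\begin{align*}
m_{ij}^2&\ge c_p\ell\sigma^2x_iy_j\ge\tfrac12c_p\ell\sigma^2d_{ij},\\
m_{ij}^2&\ge\frac{c_p\kappa_{ij}a_ib_j}{576r}\ge64E_{ij}^2,
\end{align*}
which is \eqref{equ:C}. Condition \eqref{equ:D} follows from $\sum x_k\le 2r$, $\sum y_k\le2r$ and $\lambda_{ij}^2\le\sigma^2/(c_p\ell)$.

\emph{Case (b).} Take $x_i=y_j=1$ and $\sigma=\lambda_0$. Condition \eqref{equ:B} says that $p_{ij}\le1$. Multiplying \eqref{equ:pb} by $\lambda_0^2$ gives \eqref{equ:C}. Finally, $\sigma^2n=1/(576\ell)$, and $\lambda_0\le1/(60\ell)$ by \eqref{equ:avg}, which gives \eqref{equ:D}. Theorem~\ref{thm:main} is proved.\hfill$\blacksquare$

\begin{remark}
The same proof covers the setting of \cite[Theorem~1.3]{Li}, where $a_i,b_j\le\mu r/n$, $E_{ij}^2\le\mu r/n^2$ and $p_{ij}\equiv p$. Take $x_i=y_j=1$, $\sigma=\lambda_0$ and the constant weight $\lambda=\lambda_0/\sqrt p$, which is Li's weight divided by $24$. Then \eqref{equ:A}--\eqref{equ:D} hold once $p\ge2c_p\mu r\log n/n$. This saves one logarithm over that theorem.
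\end{remark}

\section{Conclusion}\label{sec:conclusion}

The main theorem of \cite{HLDT} is false as printed. Its conclusion holds once the penalty is weighted and, at large rank, the sampling accounts for the alignment of the singular vectors. Counterexamples show that neither the constant weight nor the printed sampling rule can be kept in general for this family of programs. The corrected theorem follows from three elementary lemmas and Bernstein's inequality.

We assume that the scores are available when the sampling law and the weights are chosen, and we do not address their estimation from corrupted data. Our condition also keeps the alignment scores at $q=0$, where \cite{CBSW} shows that completion does not need them. We leave open the best dependence on $q$ between these regimes.

\begin{thebibliography}{99}

\bibitem{HLDT} X.~Huang, W.~Liu, B.~Du, and D.~Tao, ``Leveraged matrix completion with noise,'' arXiv:2011.05885.

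\bibitem{CR} E.~J. Cand\`es and B.~Recht, ``Exact matrix completion via convex optimization,'' \emph{Found. Comput. Math.}, vol.~9, pp.~717--772, 2009.

\bibitem{Gross} D.~Gross, ``Recovering low-rank matrices from few coefficients in any basis,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, pp.~1548--1566, 2011.

\bibitem{Recht} B.~Recht, ``A simpler approach to matrix completion,'' \emph{J. Mach. Learn. Res.}, vol.~12, pp.~3413--3430, 2011.

\bibitem{CBSW} Y.~Chen, S.~Bhojanapalli, S.~Sanghavi, and R.~Ward, ``Completing any low-rank matrix, provably,'' \emph{J. Mach. Learn. Res.}, vol.~16, pp.~2999--3034, 2015.

\bibitem{Hariri1} E.~Hariri, ``Optimal matrix completion,'' arXiv:2611.40571, 2026.

\bibitem{Yan} H.~Yan, Y.~Cao, Y.~Tong, Q.~Zhang, C.~Lu, X.~Hu, and B.~Zhou, ``Achieving order-optimal matrix completion via nuclear norm minimization,'' arXiv:2612.05894, 2026.

\bibitem{Hariri2} E.~Hariri, ``Optimal sampling and nonconvex recovery for matrix completion,'' arXiv:2612.47139, 2026.

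\bibitem{CLMW} E.~J. Cand\`es, X.~Li, Y.~Ma, and J.~Wright, ``Robust principal component analysis?'' \emph{J. ACM}, vol.~58, no.~3, 2011.

\bibitem{CJSC} Y.~Chen, A.~Jalali, S.~Sanghavi, and C.~Caramanis, ``Low-rank matrix recovery from errors and erasures,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, pp.~4324--4337, 2013.

\bibitem{Li} X.~Li, ``Compressed sensing and matrix completion with constant proportion of corruptions,'' \emph{Constr. Approx.}, vol.~37, pp.~73--99, 2013.

\bibitem{Chen} Y.~Chen, ``Incoherence-optimal matrix completion,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, pp.~2909--2923, 2015.

\bibitem{ZZL} H.~Zhang, Y.~Zhou, and Y.~Liang, ``Analysis of robust PCA via local incoherence,'' in \emph{Adv. Neural Inf. Process. Syst.}, vol.~28, 2015.

\bibitem{VC} V.~N. Vapnik and A.~Ya. Chervonenkis, ``On the uniform convergence of relative frequencies of events to their probabilities,'' \emph{Theory Probab. Appl.}, vol.~16, pp.~264--280, 1971.

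\bibitem{LT} M.~Ledoux and M.~Talagrand, \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{Tal} M.~Talagrand, ``Embedding subspaces of $L_1$ into $\ell_1^N$,'' \emph{Proc. Amer. Math. Soc.}, vol.~108, pp.~363--369, 1990.

\bibitem{CP} M.~B. Cohen and R.~Peng, ``$\ell_p$ row sampling by Lewis weights,'' in \emph{Proc. STOC}, 2015; arXiv:1412.0588.

\bibitem{GLM} P.~Gong, L.~Lai, and J.~Ma, ``Certifying optimality in nonconvex robust PCA,'' arXiv:2601.21333, 2026.

\bibitem{Tropp} J.~A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, vol.~12, pp.~389--434, 2012.

\bibitem{BvH} A.~S. Bandeira and R.~van Handel, ``Sharp nonasymptotic bounds on the norm of random matrices with independent entries,'' \emph{Ann. Probab.}, vol.~44, pp.~2479--2506, 2016.

\end{thebibliography}

\appendices

\section{Proof of Theorem \ref{thm:false}}\label{app:false}

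Suppose that $(L,S)$ solves \eqref{equ:opt} with a constant weight $\lambda$. The first-order condition gives a subgradient $Y$ of the nuclear norm at $L$ that vanishes off $O$, has $|Y_{ij}|\le\lambda$ on $O$, and has $|Y_{ij}|=\lambda$ wherever $S_{ij}\ne0$. Every subgradient satisfies $\|Y\|\le1$ and $\langle Y,E\rangle=r$. If $s$ is the number of nonzero entries in the first row of $S$, it follows that
\begin{equation}\label{equ:nec}
r\le\lambda\|\PO(E)\|_1,\qquad\lambda^2s\le1 .
\end{equation}
Thus $r\sqrt s\le\|\PO(E)\|_1$, whatever $\lambda$ is. Put
\[
D=\EE s=q\sum_jp_{1j},\quad M=\EE\|\PO(E)\|_1=\sum_{i,j}p_{ij}|E_{ij}| .
\]
Chebyshev's inequality gives $\PP(s<D/2)\le4/D$. By Markov's inequality, the probability that some $\lambda$ works is therefore at most
\begin{equation}\label{equ:fail}
\frac4D+\frac{\sqrt2\,M}{r\sqrt D}.
\end{equation}
Let $K=c\log^2n$. In both examples $K(a_i+b_j)\in[n^{-5},1]$ for large $n$, so $p_{ij}=K(a_i+b_j)$.

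(i) Here $a_i=b_i=u_i^2$, and $u_i^2\le1/n$ for $i\ge2$. Hence $D\ge qK\sqrt n$ and
\[
M=2K\sum_iu_i^3\sum_ju_j\le2K(n^{-3/4}+n^{-1/2})\sqrt n\le4K .
\]
So \eqref{equ:fail} tends to $0$.

(ii) Here $E=(r/n)L$, $\|E\|_1=n$ and $p_{ij}=2Kr/n$. Hence $D=2qKr$ and $M=2Kr$. Then \eqref{equ:fail} equals $2/(qKr)+2\sqrt{K/(qr)}$, which tends to $0$.\hfill$\blacksquare$

For Remark~\ref{rem:b}, note that $\|E\|_1\le n\sqrt r$ for every $L$. The first inequality in \eqref{equ:nec} and Markov's inequality bound the success probability by $\lambda_0pn/\sqrt r$, as claimed.

One invalid step in \cite{HLDT} is step (a) in the last display of its final appendix, where the entries of the certificate are bounded. For the all-ones matrix with $q=0$, the quantity $|(X_0)_{ij}|/\rho_1$ in that display equals $3/(c\log^2n)$, whereas the step bounds it by $\mathcal O(1/(\sqrt n\log n))$.

\section{Proof of Corollary \ref{cor:sharp}}\label{app:sharp}

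We use the following bound of Bandeira and van Handel \cite[Corollary~3.12, with $\varepsilon=1/2$]{BvH}. Let $A$ be a symmetric $n'\times n'$ matrix whose entries on and above the diagonal are independent and symmetrically distributed. If $|A_{ij}|\le B$ and $\sum_j\EE A_{ij}^2\le v$ for all $i$, then for a universal constant $c_0$ and all $t\ge0$,
\[
\PP(\|A\|\ge3\sqrt v+t)\le n'\exp\big(-t^2/(c_0B^2)\big).
\]

Let $C_p\ge c_p$. Take $x_i,y_j$ as in case (a) of Section~\ref{sec:param}, and now take $\sigma^2=1/(576r)$. Then \eqref{equ:A} holds and \eqref{equ:B} is an equality. As before, $p_{ij}\ge C_p\ell\max(x_i,y_j)$, and by hypothesis $p_{ij}\ge C_p\kappa_{ij}(a_i+b_j)$. These two bounds give \eqref{equ:C} by the same two lines. So Lemmas~\ref{lem:opt}, \ref{lem:ghost} and~\ref{lem:tails}(ii) apply, and only $\|G\|$ has to be bounded again.

By \eqref{equ:G}, the row and column sums of $\EE G_{ij}^2$ are at most $4r\sigma^2=1/144$, and $G_{ij}^2\le4\sigma^2/(C_p\ell)\le1/(144C_p\ell)$. Apply the quoted bound to $A=\left(\begin{smallmatrix}0&G\\G^*&0\end{smallmatrix}\right)$ with $t=3/4$. For $C_p$ large enough,
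\[
\PP(\|G\|\ge1)\le2n\exp(-81C_p\ell/c_0)\le2n^{-10}.
\]
The failure probability is again at most $16n^{-5}$. Finally, $1\le\kappa_{ij}\le\ell^2$ implies $\kappa_{ij}+\ell\le2\ell^2$, which gives the last assertion.\hfill$\blacksquare$

\end{document}
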